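# Approximation and Long-Tail Recovery under Mutual Angular Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual angular regularization pushes the hidden units of a model apart. It was introduced to capture rare patterns, to make units interpretable, and to keep models small without losing expressivity. Its original approximation theory covers at most $\pi/\theta$ units when all pairwise angles are at least $\theta$, and contains no lower bound. We determine what the constraint costs at every width, for $\theta$ bounded away from $\pi/2$. For Barron functions in dimension $d\gtrsim\log(1/\varepsilon)$ and accuracy $\varepsilon$, the answer depends on $A=\theta^2/(d\varepsilon^2)$. If $A\lesssim1$, then $O(\varepsilon^{-2})$ units suffice, as in Barron's theorem. If $1\lesssim A\lesssim d$, the logarithm of the necessary width has exact order $A+\log(1/\varepsilon)$. If $A\gtrsim d$, no width suffices. For an explicit target we also find the exact constant in the exponent. The exponential lower bound comes from a recovery inequality, which also identifies a benefit of diversity. Under Gaussian inputs, a diverse network that fits a diverse ReLU target must contain a separate unit for every pattern whose weight exceeds the error by a polylogarithmic factor, however heavy the other patterns are.

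## 1 Introduction

The components of a latent variable model are meant to represent distinct patterns in the data. In practice, many components gather around the dominant patterns and the rare ones are missed. Xie, Deng and Xing (2015a) proposed to counter this by rewarding large angles between components. They had three aims: covering long-tail patterns, obtaining small but expressive models, and making components interpretable.

Their theory concerns neural networks whose $m$ hidden weight vectors have pairwise non-obtuse angles at least $\theta$. For Barron functions, they bound the approximation error by Barron's bound plus a term proportional to $m\sin(\min\{3m\theta,\pi\}/2)$. Their hypothesis forces $m\le\pi/\theta$, so at $\theta=\pi/4$ the result covers four units. This leaves two basic questions. 1) How much expressivity does diversity really cost? 2) Does it provably make the units correspond to the patterns, including the rare ones?

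We answer both for this model. The answers have a common cause: above a critical Hermite degree, of order $\theta^{-2}\min\{d,\log m\}$, diverse units are nearly orthogonal as functions. They can then neither cancel one another nor combine to imitate a missing direction. Below the critical degree they can do so.

Our contributions are as follows.

- We prove a recovery inequality for diverse networks, with arbitrary activations and unrestricted weights (Theorem 1). It fails if the fitted network is not diverse.
- We prove matching bounds on the logarithm of the width needed to approximate Barron functions (Theorem 2). As the accuracy increases, diversity is first essentially free, then exponentially expensive, and finally prohibitive.
- We find the exact asymptotic error for the target $\sqrt{z_1^2+z_2^2}$. It is $\log(1/\cos\theta)/(2\log m)$ (Theorem 5).
- We derive the consequences for generalization, and show that a second hidden layer removes the exponential cost.

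Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 contains the results and Section 5 concludes. The lemmas are proved in the appendices.

## 2 Related Works

**Diversity-Inducing Regularization.** The closest results are the upper bounds of Xie, Deng and Xing (2015a,b). Xie et al. (2017) impose hard angular constraints and reach the same qualitative conclusion, that the estimation error bound falls and the approximation error bound rises with diversity. We know of no earlier lower bound on the approximation error caused by an angular constraint.

**Approximation by Neural Networks.** Our upper bounds build on Maurey's sampling argument (Pisier, 1981) and on the step function representation of Barron (1993). We combine these with a signed random perturbation of the directions. This is a form of Richardson extrapolation, and it uses the standard majority amplification polynomial. Siegel and Xu (2021) give sharp unconstrained rates in fixed dimension. Harmonic analysis of ridge functions underlies the depth separations of Eldan and Shamir (2016) and Daniely (2017), whose targets are hard for all shallow networks. Our hard targets have two variables and are easy without the constraint. Yehudai and Shamir (2019) and Ghorbani et al. (2021) prove limitations of *random* directions. Here the directions may be optimized for the target.

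**Recovery of Hidden Units.** Separation and related conditions give stability in super-resolution (Candès and Fernandez-Granda, 2014) and tensor decomposition (Lim and Comon, 2014; Bhaskara et al., 2014). They are also used to learn sums of ridge functions (Fornasier et al., 2018; Oko et al., 2024; Liu, 2025). Zhou, Ge and Jin (2021) use test functions to show that a small loss forces a student unit near every unit of a separated teacher, and we borrow that idea. They do not need a diverse student. They do need nonnegative output weights and the absolute value activation, and their bounds depend polynomially on the number of teacher units and on the largest weight. With a diverse student, Theorem 1 removes the restrictions on signs, activations and weights, and depends only logarithmically on the width.

## 3 Neural Networks with Mutual Angular Constraints

### 3.1 Setup

Throughout, $d\ge2$.

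- **Angles.** For nonzero vectors, $\rho(u,v)=\arccos\frac{|u\cdot v|}{|u||v|}$. This is a metric on lines. A family of vectors is *$\theta$-diverse* if every pair has $\rho\ge\theta$.
- **Hypothesis set.** Let $h(t)=1/(1+e^{-t})$. The set $\mathcal F(m,\theta)$ consists of the functions $\alpha_0+\sum_j\alpha_jh(w_j\cdot x+b_j)$ with at most $m$ units and $\theta$-diverse $w_j\in\mathbb R^d$. Biases do not enter the angles, and norms are unrestricted.
- **Targets.** The class $\Gamma$ consists of the functions
$$g(x)=\int\frac{\cos(\omega\cdot x+\beta)-\cos\beta}{|\omega|}\,d\nu(\omega,\beta),$$
where $\nu$ is a probability measure on $(\mathbb R^d\setminus\{0\})\times\mathbb R$. It contains every $g$ with $g(0)=0$ whose Fourier representation has first absolute moment at most one (Barron, 1993).
- **Inputs.** The class $\mathcal P$ consists of the distributions with $\mathbb E|x|^4\le3$. It contains all distributions on the unit ball and $N(0,I_d/d)$. The norm of $L^2(P)$ is written $\|\cdot\|_P$.

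### 3.2 Ridge Sums

We write $z$ for a standard Gaussian vector and $\|\cdot\|$ for the corresponding $L^2$ norm. A *ridge sum* is a function $f(z)=\sum_j\varphi_j(w_j\cdot z)$ with at least one term, unit vectors $w_j$, and arbitrary square-integrable $\varphi_j$. It is $\theta$-diverse if its directions are. Every member of $\mathcal F(m,\theta)$ is such a sum.

Let $H_k$ be the orthonormal Hermite polynomials and $\hat\varphi(k)$ the coefficients of $\varphi$. We have $\mathbb E\,H_k(u\cdot z)H_l(w\cdot z)=\mathbb 1[k=l]\,(u\cdot w)^k$ for unit $u,w$. Hence
$$\|f\|^2=\sum_{k\ge0}|F_k|^2,\qquad F_k=\sum_j\hat\varphi_j(k)\,w_j^{\otimes k},\tag{1}$$
where tensors carry the Euclidean norm. The same holds for integrals of ridge functions. We write $G_k$ for the tensors of $g$. Finally, put
$$\kappa(m,\theta)=\left\lceil 8\theta^{-2}\min\{d,\log 2m\}\right\rceil .$$

## 4 Analysis

### 4.1 Recovery of Long-Tail Patterns

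We first ask what a diverse network must look like if it fits a diverse target.

**Theorem 1.** *Let $0<\theta\le\pi/2$. Let $g=\sum_i\psi_i(v_i\cdot z)$ and $f=\sum_j\varphi_j(w_j\cdot z)$ be $\theta$-diverse ridge sums with at most $m$ terms each. Put $\delta_i=\min_j\rho(v_i,w_j)$. For every integer $\kappa\ge\kappa(m,\theta/2)$,*
$$\sum_i\Big(\sum_{k\ge3\kappa}\hat\psi_i(k)^2\Big)\min\{1,\kappa\delta_i^2\}\;\le\;8\,\|f-g\|^2 .$$

Each pattern is charged separately, and the dominant patterns do not affect the constant. The width may greatly exceed the dimension.

**Corollary 1.** *Suppose that $\psi_i(t)=a_i\max\{t,0\}$ with real $a_i$, and let $\kappa=\kappa(m,\theta/2)$. For an absolute constant $C$,*
$$\sum_ia_i^2\min\{1,\kappa\delta_i^2\}\le C^2\kappa^{3/2}\|f-g\|^2 .$$
*In particular, every pattern with $|a_i|>C\kappa^{3/4}\|f-g\|$ has a unit of $f$ within angle $C\kappa^{1/4}\|f-g\|/|a_i|$. Different such patterns have different units.*

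For fixed $\theta$, the factor $\kappa^{3/4}$ is $O(\log^{3/4}2m)$. Section 4.3 shows that this order is optimal.

#### 4.1.1 Proof

We need two lemmas, proved in Appendix A.

**Lemma 1.** *Let $u_1,\dots,u_r$ be $\theta$-diverse unit vectors, with $r\le m$, and let $k\ge\kappa(m,\theta)$. There are tensors $L_1,\dots,L_r$ of order $k$ with $\langle L_i,u_j^{\otimes k}\rangle=\mathbb 1[i=j]$ whose Gram matrix has norm at most $2$.*

**Lemma 2.**

*(i) Let $\zeta_k$ be the Hermite coefficients of $|t|$. They vanish for odd $k$. For even $k\ge2$,*
$$\zeta_k^2=\frac{2B_k}{\pi(k-1)^2},\qquad B_k:=\frac1{2\pi}\int_0^{2\pi}\cos^k\phi\,d\phi\sim\sqrt{\frac2{\pi k}} .$$

*(ii) If $R^2\ge16$, the squared Hermite coefficients of $\cos(Rt)$ at even degrees $k\ge R^2/2$ sum to at least $1/4$.*

*Proof of Theorem 1.* For each pattern we build a test tensor from three factors. The first removes the other patterns. The second removes all units of $f$ except the nearest one. The third removes the nearest one.

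Apply Lemma 1 to the $v_i$ at order $\kappa$ to get tensors $L_i$.

Let $w_{j(i)}$ be a direction of $f$ nearest to $v_i$. For $j\ne j(i)$,
$$\theta\le\rho(w_j,w_{j(i)})\le2\rho(v_i,w_j).$$
So $v_i$ and the $w_j$ with $j\ne j(i)$ form a $(\theta/2)$-diverse family of size at most $m$. Lemma 1 gives a tensor $L_i'$ of order $\kappa$ with
$$|L_i'|^2\le2,\qquad\langle L_i',v_i^{\otimes\kappa}\rangle=1,\qquad\langle L_i',w_j^{\otimes\kappa}\rangle=0\quad(j\ne j(i)).$$

Fix $k\ge3\kappa$ and put $l=k-2\kappa\ge\kappa$. Define
$$L_i''=v_i^{\otimes l}-(v_i\cdot w_{j(i)})^l\,w_{j(i)}^{\otimes l}.$$
This tensor is orthogonal to $w_{j(i)}^{\otimes l}$, and
$$|L_i''|^2=\langle L_i'',v_i^{\otimes l}\rangle=1-\cos^{2l}\delta_i=:s_i .$$

Now let
$$T=\sum_i\hat\psi_i(k)\,L_i\otimes L_i'\otimes L_i'',\qquad S=\sum_i\hat\psi_i(k)^2s_i .$$
By construction $\langle T,F_k\rangle=0$ and $\langle T,G_k\rangle=S$. The bound on the Gram matrix of the $L_i$ gives $|\sum_iL_i\otimes Y_i|^2\le2\sum_i|Y_i|^2$ for any tensors $Y_i$ of a common order. Hence $|T|^2\le4S$. Cauchy–Schwarz gives $S\le2\sqrt S\,|G_k-F_k|$, that is,
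$$S\le4|G_k-F_k|^2 .$$
Since $\cos\phi\le e^{-\phi^2/2}$ on $[0,\pi/2]$, we have $s_i\ge1-e^{-\kappa\delta_i^2}\ge\frac12\min\{1,\kappa\delta_i^2\}$. Sum over $k\ge3\kappa$ and use (1). ∎

*Proof of Corollary 1.* We have $\max\{t,0\}=(t+|t|)/2$, so Lemma 2(i) gives $\sum_{k\ge3\kappa}\hat\psi_i(k)^2\asymp a_i^2\kappa^{-3/2}$. This proves the inequality. A pattern above the threshold must have $\kappa\delta_i^2<1$. This gives the stated angle, and also $\delta_i<\theta/4$. Two such patterns therefore cannot share a nearest unit. ∎

#### 4.1.2 Extensions

**Networks without Diversity.** The constraint on $f$ is essential. Without it, a small network can fit a pattern accurately while all its units point elsewhere.

**Proposition 1.** *Let $g=\max\{v\cdot z,0\}$ with $|v|=1$, and let $\eta>0$. For every $k\ge1$ there is a sigmoid network with $m\le k(k+1)$ units, all at angle at least $\pi/2-\eta$ from $v$, whose error is $O(k^{-3/4})$.*

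By Corollary 1, a diverse network with such directions has error at least of order $\log^{-3/4}2m$, for fixed $\theta$ and $\eta<1$.

*Proof.* Choose $k+1$ distinct lines $w_j$ at the required angle from $v$, in a plane containing $v$. By the Vandermonde determinant, for each $l\le k$ the powers $(w_j\cdot z)^l$ span the homogeneous polynomials of degree $l$ on that plane. So the Hermite truncation of $g$ at degree $k$ equals $\sum_jp_j(w_j\cdot z)$ with $\deg p_j\le k$. Its error is $O(k^{-3/4})$ by Lemma 2(i).

Following Leshno et al. (1993), choose $b$ with $h^{(l)}(b)\ne0$ for all $l\le k$. As $s\to0$,
$$s^{-l}\sum_{i=0}^l(-1)^{l-i}\binom li h(ist+b)\longrightarrow h^{(l)}(b)\,t^l ,$$
and the left side is bounded by a constant times $|t|^l$. So each $p_j$ is an $L^2$ limit of combinations of $k$ sigmoids and a constant. ∎

**Restricted Boltzmann Machines.** For a Gaussian–Bernoulli machine with unit visible variances, the log-density is $-|z|^2/2$ plus an affine function plus a ridge sum of softplus functions. The proof above uses only degrees $k\ge3\kappa$. So Theorem 1 applies to any two diverse machines, with $f-g$ their log-density ratio.

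### 4.2 Approximation Error

Let $m^*(\varepsilon,\theta,d)$ be the least $m\ge1$ such that for every $g\in\Gamma$ and $P\in\mathcal P$, some $f\in\mathcal F(m,\theta)$ has $\|f-g\|_P\le\varepsilon$. It is infinite if there is no such $m$.

**Theorem 2.** *Fix $\theta_0<\pi/2$. There are $c,C>0$, depending only on $\theta_0$, with the following property. Let $0<\theta\le\theta_0$, $0<\varepsilon\le c$ and $d\ge C\log(1/\varepsilon)$. Put $A=\theta^2/(d\varepsilon^2)$.*

*(a) If $A\le cd$, then $m^*\le C\varepsilon^{-2}e^{CA}$.*

*(b) In all cases, $m^*\ge c\max\{\varepsilon^{-2}/\log^2(1/\varepsilon),\ e^{cA}\}$.*

*(c) If $A\ge Cd$, then $m^*=\infty$.*

*In particular, whenever $A\le cd$,*
$$\log m^*(\varepsilon,\theta,d)\;\asymp\;\log\frac1\varepsilon+\frac{\theta^2}{d\varepsilon^2}.$$

The first bound in (b) holds even without an angular constraint. So in the worst case over targets and input distributions, angles up to order $\varepsilon\sqrt d$ cost at most a factor $O(\log^2(1/\varepsilon))$ in width. Beyond that scale the cost grows exponentially in $A$.

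Theorem 2 rests on the following two results.

**Theorem 3.** *Fix $\theta_0<\pi/2$. There are $c_1,C_1>0$ such that the following holds for $0\le\theta\le\theta_0$, $d\ge C_1$, $1\le m\le e^{c_1d}$ and every integer $n\ge1$. For each $g\in\Gamma$ there is a random $f\in\mathcal F(m,\theta)$, whose law does not depend on $P$, with*
$$\mathbb E\|f-g\|_P^2\le C_1\Big(\frac{\theta^2}{nd}+\frac{81^n}{m}\Big)\qquad\text{for all }P\in\mathcal P .$$

**Theorem 4.** *Let $0<\theta\le\pi/2$, $m\ge2$ and $P=N(0,I_d/d)$. There is a $g\in\Gamma$, depending on two variables, such that every $\theta$-diverse sum $f$ of at most $m$ ridge functions in $L^2(P)$ satisfies*
$$\|f-g\|_P^2\ge\frac{10^{-5}\,\theta^2}{d\,\min\{d,\log2m\}} .$$

Theorem 4 allows each unit its own activation and puts no bound on any weight.

#### 4.2.1 Proof

We need four lemmas, proved in Appendix B. The first turns a ridge function into one random unit. Put
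$$p(t)=\frac1{2(1+|t|)^2},\qquad\chi_t(s)=\mathbb 1[s>t]-\mathbb 1[0>t].$$

**Lemma 3.** *Let $\psi$ be continuously differentiable, let $t$ have density $p$, and put $Y_\psi(s)=\psi'(t)\chi_t(s)/p(t)$. Then $\mathbb EY_\psi(s)=\psi(s)-\psi(0)$. If $|\psi'|\le1$, then $\mathbb EY_\psi(s)^2\le(1+|s|)^3$. In that case, replacing $\mathbb 1[s>t]$ by $h(\Lambda(s-t))$ with $\Lambda\ge1$ changes $Y_\psi(s)$ by $O((1+|s|)^2/\Lambda)$ in mean square.*

The second says that a random perturbation of size $O(\theta)$ separates exponentially many directions.

**Lemma 4.** *Let $0<\theta\le\theta_0<\pi/2$, $\tau=2\theta/(1-\sin\theta_0)$ and $\xi\sim N(0,I_d/d)$. There are $c_2,C_2>0$, depending only on $\theta_0$, such that for $d\ge C_2$, all unit vectors $u,v$ and all $\sigma\ge\tau$,*
$$\Pr[\rho(v+\sigma\xi,u)<\theta]\le2e^{-c_2d}.$$

The perturbation blurs the target. The third lemma lets us cancel most of the blur without ever using a smaller perturbation.

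**Lemma 5.** *For every $n\ge1$ there is a polynomial $q(y)=\sum_{l=n}^{2n-1}q_ly^l$ with $\sum_l|q_l|\le9^n$ and*
$$0\le1-q(y)\le\min\{1,2(1-y)\}\qquad(0\le y\le1).$$

The fourth is the unconstrained baseline.

**Lemma 6.** *If $m\ge2$ and $d\ge\lceil16\log2m\rceil$, there are $g\in\Gamma$ and $P\in\mathcal P$ such that every network with at most $m$ units has error at least $c_3/(\sqrt m\log m)$. Here $c_3>0$ is absolute.*

*Proof of Theorem 3.* Constants in this proof depend only on $\theta_0$. Let $\nu$ represent $g$. Take $\tau$ from Lemma 4 and $q$ from Lemma 5, and put $Q=\sum_l|q_l|$. Draw independently:

- a pair $(\omega,\beta)$ from $\nu$;
- an index $l$ with probability $|q_l|/Q$;
- a vector $\xi\sim N(0,I_d/d)$;
- a threshold $t$ with density $p$.

With $r=|\omega|$, define
$$\psi(s)=\frac{\cos(rs+\beta)-\cos\beta}{r},\qquad w=\frac\omega r+\tau\sqrt{\frac ln}\;\xi,\qquad Z(x)=Q\operatorname{sgn}(q_l)\,Y_\psi(w\cdot x).$$
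Note that $\psi(0)=0$ and $|\psi'|\le1$.

*Bias.* Put $y=\exp(-r^2\tau^2|x|^2/(2nd))$. Averaging over $\xi$ gives
$$\mathbb E_\xi\cos(r\,w\cdot x+\beta)=y^l\cos(\omega\cdot x+\beta).$$
By Lemma 3 and $q(1)=1$,
$$\mathbb E[Z(x)\mid\omega,\beta]=\frac{q(y)\cos(\omega\cdot x+\beta)-\cos\beta}{r}.$$
By Lemma 5, this differs from the integrand defining $g(x)$ by at most
$$\frac1r\min\Big\{1,\frac{r^2\tau^2|x|^2}{nd}\Big\}\le\frac{\tau|x|}{\sqrt{nd}},$$
where we used $\min\{1,a^2\}\le a$ for $a\ge0$. This bound does not depend on $r$. Hence $|\mathbb EZ(x)-g(x)|\le\tau|x|/\sqrt{nd}$.

*Variance.* Given $\omega$ and $l$, the variable $w\cdot x$ is Gaussian. Its mean is at most $|x|$ in absolute value, and its variance is at most $2\tau^2|x|^2/d=O(|x|^2)$. Lemma 3 gives $\mathbb EZ(x)^2=O(81^n(1+|x|)^3)$.

Average $m$ independent copies of $Z$, and replace every step by a sigmoid with $\Lambda=m$. Call the resulting network $f$. By Lemma 3 and Jensen's inequality, the replacement costs $O(81^n(1+|x|)^2/m)$ in mean square. Therefore
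$$\mathbb E(f(x)-g(x))^2=O\Big(\frac{\theta^2|x|^2}{nd}+\frac{81^n(1+|x|)^3}{m}\Big).$$
Integrating against any $P\in\mathcal P$ gives a bound of the stated form.

*Diversity.* There is nothing to prove if $\theta=0$. Otherwise, every perturbation has scale at least $\tau$, because $l\ge n$. Apply Lemma 4 to each pair of units, conditioning on everything except the $\xi$ of one of them. The directions fail to be $\theta$-diverse with probability at most $m^2e^{-c_2d}$. This is at most $1/2$ for $c_1=c_2/4$ and $d$ large. Conditioning on diversity at most doubles the expected error. ∎

*Proof of Theorem 4.* Write $x=z/\sqrt d$. Let $\kappa=\kappa(m,\theta/4)$ and $R^2=6\kappa$. Choose unit vectors $v_1,v_2$ with $\rho(v_1,v_2)=\theta/2$, and put
$$g(x)=\sum_{i=1}^2\frac{\cos(R\sqrt d\;v_i\cdot x)-1}{2R\sqrt d}.$$
Then $g\in\Gamma$.

At least one $v_i$ has $\delta_i\ge\theta/4$. Otherwise the directions of $f$ nearest to $v_1$ and $v_2$ would be less than $\theta$ apart. They would then coincide, forcing $\rho(v_1,v_2)<\theta/2$. For this $i$ we have $\kappa\delta_i^2\ge1$.

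Both $f$ and $g$ are $(\theta/2)$-diverse ridge sums in $z$. Theorem 1 and Lemma 2(ii) give
$$8\|f-g\|_P^2\ge\frac14\cdot\frac1{4R^2d}=\frac1{96\kappa d}.$$
Since $\theta^{-2}\min\{d,\log2m\}\ge1/2$, we have $\kappa\le130\,\theta^{-2}\min\{d,\log2m\}$. Finally, $8\cdot96\cdot130<10^5$. ∎

*Proof of Theorem 2.* For (a), use Theorem 3 with
$$n=\lceil2C_1A\rceil,\qquad m=\lceil2C_1\,81^n\varepsilon^{-2}\rceil.$$
Then $\log m=O(A+\log(1/\varepsilon))$, which is at most $c_1d$ when $c$ is small and $C$ is large. For each $P$, some realization has error at most $\varepsilon$.

If $m^*$ is finite, Theorem 4 with $m=\max\{m^*,2\}$ gives
$$A\le10^5\min\{d,\log4m^*\}.$$
This proves (c) and the exponential bound in (b). The other bound in (b) follows from Lemma 6 with $m=\lfloor c'\varepsilon^{-2}/\log^2(1/\varepsilon)\rfloor$ for a small constant $c'$. ∎

#### 4.2.2 Extensions

**Bounded Inputs.** Xie, Deng and Xing (2015a) assume bounded inputs and bounded output weights. Theorem 4 persists in that setting, up to its constant. Suppose that $d$ is large, $\theta\ge e^{-d}$ and $\sum_j|\alpha_j|\le e^d$. The target in the proof has $|g|\le1$, so $|f-g|\le2e^d$. Also $\Pr[|x|>4]\le e^{-6d}$ by the Chernoff bound. The region $|x|>4$ thus contributes at most $4e^{-4d}$ to the squared error, which is less than half the lower bound. Condition $P$ on $|x|\le4$, rescale to the unit ball, and use the target $g(4x)/4\in\Gamma$.

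**Orthogonal Units.** The mutual angular regularizer is maximized by orthogonal units, a case outside Theorem 3. Such networks still attain Barron's rate up to width $\sqrt d$.

**Proposition 2.** *If $m\le d/2$, then for every $g\in\Gamma$ and $P\in\mathcal P$ some $f\in\mathcal F(m,\pi/2)$ satisfies $\|f-g\|_P^2=O(1/m+m/d)$.*

*Proof.* Draw $m$ independent pairs from $\nu$. Define $\psi_j$ as in the proof of Theorem 3, and let $V$ have columns $v_j=\omega_j/|\omega_j|$. The average of the $\psi_j(v_j\cdot x)$ has mean $g(x)$ and variance at most $|x|^2/m$.

Let $U$ have $m$ uniformly random orthonormal columns orthogonal to the range of $V$. Put
$$W=V+U(mI-V^{\mathsf T}V)^{1/2}.$$
Then $W^{\mathsf T}W=mI$, so its columns $w_j$ are orthogonal. Each $w_j-v_j$ has length $\sqrt{m-1}$ and a uniform direction in a subspace of dimension at least $d/2$. Hence $(w_j-v_j)\cdot x$ has second moment at most $2m|x|^2/d$ and fourth moment $O(|x|^4)$.

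Since $\psi_j$ is 1-Lipschitz, replacing $v_j$ by $w_j$ costs $O(m|x|^2/d)$ in mean square. Finally, apply Lemma 3 with independent thresholds and $\Lambda=m$. This costs $O((1+|x|)^3/m)$. Integrate against $P$. ∎

**Multiple Hidden Layers.** The exponential cost disappears with a second hidden layer, even when both layers are constrained.

**Proposition 3.** *Let $\theta\le\theta_0<\pi/2$. Suppose that $d$ is large and $d+m\le e^{cd}$, where $c=c(\theta_0)>0$ is small. For every $g\in\Gamma$ and $P\in\mathcal P$, error $O(m^{-1/2})$ is attained by a network with two hidden layers. The first has $d+m$ units that are $\theta$-diverse, and the second has $m$ orthogonal units.*

*Proof.* Theorem 3 with $\theta=0$ and $n=1$ gives an unconstrained network with this error. Let $W\in\mathbb R^{m\times d}$ be its weight matrix. Choose $U\in\mathbb R^{(d+m)\times d}$ of rank $d$ with $\theta$-diverse rows. Independent uniform unit rows work with positive probability, by concentration on the sphere.

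Put $M=W(U^{\mathsf T}U)^{-1}U^{\mathsf T}$, and let $N$ have $m$ orthonormal rows with $NU=0$. For $\lambda$ large, the matrix
$$W'=M+(\lambda I-MM^{\mathsf T})^{1/2}N$$
satisfies $W'U=W$ and $W'W'^{\mathsf T}=\lambda I$. With $h$ applied coordinatewise,
$$\tfrac4sW'\big(h(sUx)-\tfrac12\mathbf 1\big)\longrightarrow Wx\qquad(s\to0).$$
Use $sU$ and $4W'/s$ as the two weight matrices, and absorb the constant vector into the biases. Bounded convergence finishes the proof. ∎

### 4.3 Exact Asymptotics

Theorem 2 determines the exponent up to constant factors. For a fixed target we can find the constant. The critical degree is then exactly
$$k_*=\frac{\log m}{\log(1/\cos\theta)}$$
to first order.

**Theorem 5.** *Fix $\theta\in(0,\pi/2)$ and let $g(z)=\sqrt{z_1^2+z_2^2}$. As $m\to\infty$ with $d\ge\log^5m$,*
$$\inf_{f\in\mathcal F(m,\theta)}\|f-g\|=(1+o(1))\,\frac{\log(1/\cos\theta)}{2\log m}.$$
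*The same formula holds for the infimum over all $\theta$-diverse ridge sums with at most $m$ terms.*

In high dimension, error $\varepsilon$ therefore takes $(1/\cos\theta)^{(1+o(1))/(2\varepsilon)}$ diverse units. Without the constraint, $O(\varepsilon^{-2})$ units suffice.

#### 4.3.1 Proof

Let $v$ be uniform on the unit circle of the first two coordinates, and let $\Pi$ be the projection onto that plane. Then $g(z)=\frac\pi2\mathbb E_v|v\cdot z|$, so $G_k=\frac\pi2\zeta_k\,\mathbb Ev^{\otimes k}$. For even $k$ and unit $w$, Lemma 2(i) gives
$$|G_k|^2=\tfrac{\pi^2}4\zeta_k^2B_k\sim k^{-3},\qquad\langle G_k,w^{\otimes k}\rangle^2=B_k\,|G_k|^2\,|\Pi w|^{2k}.\tag{2}$$
The odd components vanish. Hence
$$\sum_{k>K}|G_k|^2\sim\frac1{4K^2}.\tag{3}$$
Put $\mu=\cos\theta$ and fix $\eta\in(0,1)$. Constants below may depend on $\theta$ and $\eta$.

*Lower bound.* Let $f$ be a $\theta$-diverse ridge sum with at most $m$ terms, and put $k_0=\lceil(1+\eta)k_*\rceil$. For $k\ge k_0$ we have $m\mu^k\le m^{-\eta}$. So for large $m$, the Gram matrix of the $w_j^{\otimes k}$ has spectrum in $[\frac12,\frac32]$.

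In particular $\sum_j(v\cdot w_j)^{2k_0}\le\frac32$ for every unit $v$. Averaging over the circle gives
$$\sum_j|\Pi w_j|^{2k_0}\le\frac3{2B_{2k_0}}=O(\sqrt{k_0}).$$
At most $2\pi/\theta$ directions lie within angle $\theta/4$ of the plane, because their projections are $(\theta/2)$-diverse. The others have $|\Pi w_j|\le\cos(\theta/4)$. Uniformly for $k\ge(1+2\eta)k_*$, it follows that
$$\sum_j|\Pi w_j|^{2k}\le\frac{2\pi}\theta+O(\sqrt{k_0})\cos^{2(k-k_0)}(\theta/4)=O(1).$$
For such even $k$, the projection of $G_k$ onto the span of the $w_j^{\otimes k}$ has squared norm at most
$$2\sum_j\langle G_k,w_j^{\otimes k}\rangle^2=O(B_k)\,|G_k|^2=o(|G_k|^2),$$
by (2). The tensor $F_k$ lies in that span. By (1) and (3),
$$\|f-g\|\ge\frac{1-o(1)}{2(1+2\eta)k_*}.$$

*Upper bound.* Put $K=\lfloor(1-\eta)k_*\rfloor$ and $\lambda=\mu^{1+\eta/2}<\mu$. Define
$$\psi=\frac\pi2\sum_{k\le K}\zeta_k\lambda^{-k/2}H_k,\qquad w=\sqrt\lambda\,v+\sqrt{1-\lambda}\,\xi,$$
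where $\xi$ is an independent uniform unit vector orthogonal to the plane. Then $\|\psi\|^2=O(\lambda^{-K})=O(m^{1-\eta/2})$.

For $k\le K$, the $k$-th tensor of $\mathbb E_w\psi(w\cdot z)$ is $\frac\pi2\zeta_k\mathbb E(v+\gamma\xi)^{\otimes k}$, where $\gamma^2=(1-\lambda)/\lambda$. Let $\xi'$ be an independent copy of $\xi$. Then
$$\big|\mathbb E_\xi(v+\gamma\xi)^{\otimes k}-v^{\otimes k}\big|^2=\mathbb E(1+\gamma^2\xi\cdot\xi')^k-1\le\mathbb Ee^{k\gamma^2\xi\cdot\xi'}-1\le e^{k^2\gamma^4/(2(d-2))}-1 .$$
The first inequality compares the expansions term by term, since odd moments vanish. The second is the sub-Gaussian bound on the sphere. So $\mathbb E_w\psi(w\cdot z)$ is within $O(K/\sqrt d)=o(1/K)$ of the Hermite truncation of $g$ at degree $K$.

Now average $m$ independent copies of $\psi(0)+Y_\psi(w\cdot z)$ from Lemma 3. The mean is $\mathbb E_w\psi(w\cdot z)$, and
$$\mathbb E\|Y_\psi(w\cdot z)\|^2=\int\frac{\psi'(t)^2\Pr[z_1>|t|]}{p(t)}\,dt=O\big(\|\psi'\|^2+\|t\psi'\|^2\big)=O(K^2\|\psi\|^2).$$
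The last step uses $H_k'=\sqrt kH_{k-1}$ and $tH_k=\sqrt{k+1}H_{k+1}+\sqrt kH_{k-1}$. The expected squared sampling error is thus $O(K^2m^{-\eta/2})=o(K^{-2})$.

For two copies, $|w\cdot w'|\le\lambda+|\xi\cdot\xi'|$. So diversity fails with probability at most $m^2e^{-(d-2)(\mu-\lambda)^2/2}=o(1)$. By Markov's inequality, some diverse realization has sampling error $o(1/K)$. Replace its steps by sufficiently steep sigmoids. By (3), its error is at most $(1+o(1))/(2K)$.

Letting $\eta\to0$ in both bounds proves the theorem. ∎

The same construction works with $v$ fixed and the coefficients of $\max\{t,0\}$ in place of $\frac\pi2\zeta_k$. It gives a diverse network with error $O(\log^{-3/4}m)$ whose units all lie at the constant angle $\arccos\sqrt\lambda$ from $v$. Hence the logarithmic factor in Corollary 1 cannot be improved.

### 4.4 Generalization Error

The construction in Theorem 3 does not use the input distribution, so it can be applied to the output of a learning algorithm. Consider any sampling model with regression function $g\in\Gamma$ and inputs from $P\in\mathcal P$. The *risk* of an estimator $\hat g$ is $\sup_{g,P}\mathbb E\|\hat g-g\|_P^2$.

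**Corollary 2.** *Assume the conditions of Theorem 3, with $\theta>0$ and $m\ge2$. Suppose that an estimator outputs a member of $\Gamma$, given by its measure $\nu$, and has risk $\mathcal R$. Then there is a randomized estimator with values in $\mathcal F(m,\theta)$ and risk*
$$2\mathcal R+O\Big(\frac1m+\frac{\theta^2}d\Big).$$
*If $m\ge(d/\theta^2)^2$, there is one with risk $2\mathcal R+O(\theta^2/(d\log m))$. Conversely, at every sample size, every estimator with values in $\mathcal F(m,\theta)$ has risk at least $10^{-5}\theta^2/(d\log2m)$.*

*Proof.* Apply Theorem 3 to the estimate, conditionally on the data. For the first bound take $n=1$. For the second take $n=\lceil(\log m)/20\rceil$, so that $81^n/m=O(m^{-3/4})$, and use $\theta^2/d\ge m^{-1/2}$. The converse is Theorem 4. ∎

To preserve a risk level $\mathcal R$, it is thus enough to take $m\gtrsim1/\mathcal R$ and $\theta^2\lesssim d\mathcal R$. It is necessary that $\theta^2\lesssim d\mathcal R\log m$.

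## 5 Conclusions

A lower bound on the angles between hidden units has two effects, and the same critical degree governs both. It makes the units of an accurate network correspond to the patterns of a diverse target, down to weights just above the error. It also limits approximation. The worst-case cost is negligible until the error reaches order $\theta/\sqrt d$, exponential below that scale, and infinite below order $\theta/d$. Our results thus support the long-tail and interpretability aims of mutual angular regularization, and locate the accuracy at which the compactness aim fails.

The results concern hard constraints and make no claim about training algorithms. The recovery inequality assumes Gaussian inputs. The constants in Theorem 2 deteriorate as $\theta\to\pi/2$, and the sharp dependence in that limit remains open.

## Appendix A. Proof of Lemmas in Recovery

*Proof of Lemma 1.* We show that $\sum_{j\ne i}|u_i\cdot u_j|^k\le1/2$ for every $i$, using $\cos\phi\le e^{-\phi^2/2}$.

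If $k\ge8\theta^{-2}\log2m$, the sum is at most $me^{-k\theta^2/2}\le1/2$.

Otherwise $k\ge8d/\theta^2$. Choose signs so that $u_i\cdot u_j\ge0$ for all $j$. The open balls of radius $\theta/4$ about the $u_j$ are disjoint, because $2\sin(\theta/2)\ge\theta/2$. Comparing volumes, at most $(4l+5)^d\le9^{ld}$ of the vectors have $\rho(u_i,u_j)<(l+1)\theta$, for each $l\ge1$. Hence the sum is at most
$$\sum_{l\ge1}9^{ld}e^{-kl^2\theta^2/2}\le\sum_{l\ge1}(9e^{-4})^{ld}<\frac12 .$$

By Gershgorin's theorem, the Gram matrix of the $u_j^{\otimes k}$ has spectrum in $[\frac12,\frac32]$. Take the $L_i$ to be the dual basis in their span. Its Gram matrix is the inverse matrix. ∎

*Proof of Lemma 2.* (i) The second distributional derivative of $|t|$ is twice the point mass at zero. Two Gaussian integrations by parts give
$$\zeta_k^2=\frac2\pi\cdot\frac{((k-3)!!)^2}{k!}$$
for even $k\ge2$. Now use $B_k=(k-1)!!/k!!=((k-1)!!)^2/k!$ and Wallis' formula.

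(ii) The $k$-th Hermite coefficient of $e^{iRt}$ is $e^{-R^2/2}(iR)^k/\sqrt{k!}$. So the sum in question is the probability that a Poisson variable of mean $R^2$ is even and at least $R^2/2$. It is even with probability at least $1/2$. By Chebyshev's inequality, it is below $R^2/2$ with probability at most $4/R^2\le1/4$. ∎

## Appendix B. Proof of Lemmas in Approximation Error

*Proof of Lemma 3.* The mean is $\int\psi'(t)\chi_t(s)\,dt=\int_0^s\psi'$. If $|\psi'|\le1$, the second moment is at most
$$\int_0^{|s|}2(1+t)^2\,dt\le(1+|s|)^3 .$$
Also $|h(\Lambda y)-\mathbb 1[y>0]|\le e^{-\Lambda|y|}$. So the mean square change is at most
$$\int2(1+|t|)^2e^{-2\Lambda|s-t|}\,dt\le2(1+|s|)^2\int(1+|y|)^2e^{-2\Lambda|y|}\,dy=O\Big(\frac{(1+|s|)^2}\Lambda\Big).$$
∎

*Proof of Lemma 4.* Let $\lambda=(1+\sin\theta_0)/2$, and define $\eta>0$ by $(1-\eta)/(1+\eta)=\lambda$. Let $\Pi$ project onto $u^\perp$.

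Translating a centered ball cannot increase its measure under a centered Gaussian (Anderson, 1955). Hence
$$\Pr[|\Pi(v+\sigma\xi)|\le(1-\eta)\sigma]\le\Pr[|\Pi\xi|\le1-\eta].$$
By the chi-square Chernoff bounds, this probability and $\Pr[|\xi|\ge1+\eta]$ are each at most $e^{-c_2d}$ for large $d$. Outside these two events,
$$\sin\rho(v+\sigma\xi,u)\ge\frac{(1-\eta)\sigma}{1+(1+\eta)\sigma}\ge\frac{\lambda\sigma}{1+\sigma}\ge\frac{\lambda\tau}{1+\tau}\ge\sin\theta .$$
The last inequality holds because $\tau(\lambda-\sin\theta)\ge\tau(1-\sin\theta_0)/2=\theta\ge\sin\theta$. ∎

*Proof of Lemma 5.* Let
$$q(y)=\sum_{i=n}^{2n-1}\binom{2n-1}iy^i(1-y)^{2n-1-i}.$$
This is the probability of at least $n$ successes in $2n-1$ trials with success probability $y$. Only the powers $y^n,\dots,y^{2n-1}$ occur. The absolute values of the coefficients sum to at most $\sum_i\binom{2n-1}i2^{2n-1-i}\le3^{2n-1}$. The quantity $1-q(y)$ is the probability of at least $n$ failures. By Markov's inequality it is at most $(2n-1)(1-y)/n$. ∎

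*Proof of Lemma 6.* We use a standard flattening argument. Put $r=\lceil16\log2m\rceil$. By Hoeffding's inequality for random sign vectors, there are $2m$ unit vectors $v_i\in\mathbb R^r$ with pairwise inner products at most $1/2$ in absolute value. Let $P=N(0,I_r/r)$ on $\mathbb R^r\subseteq\mathbb R^d$, and write $x=z/\sqrt r$. Put $l_0=\lceil\log_28m\rceil\ge4$, $R^2=4l_0$, and
$$g(x)=\sum_{i=1}^{2m}\frac{\cos(R\sqrt r\;v_i\cdot x)-1}{2mR\sqrt r}.$$
Then $g\in\Gamma$. Let $\gamma_k$ be the Hermite coefficients of $\cos(Rt)$.

For $k=2l$ with $l\ge l_0$, view tensors of order $k$ as $r^l\times r^l$ matrices. The Gram matrix of the $v_i^{\otimes l}$ has least eigenvalue at least $1/2$. So $G_k$ has $2m$ singular values of size at least $|\gamma_k|/(4mR\sqrt r)$. The restriction of a network with $m$ units to $\mathbb R^r$ is a ridge sum with at most $m$ terms, so $F_k$ has rank at most $m$. By the Eckart–Young theorem,
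$$|G_k-F_k|^2\ge\frac{\gamma_k^2}{16mR^2r}.$$
Summing with Lemma 2(ii) gives $\|f-g\|_P^2\ge1/(64mR^2r)$. Both $R^2$ and $r$ are $O(\log m)$. ∎
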